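\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Msum}{\mathsf{M}}

\begin{document}

\title{A Direct Proof of the Network Calculus Bounds\\
for Independent Traffic and Service}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The network calculus measures the performance of a path of fading channels by
its output burstiness, backlog, and delay. Al-Zubaidy, Liebeherr, and Burchard
bound all three in terms of the Mellin transforms of traffic and service. Their
proof, like Fidler's earlier proof of the equivalent bounds with moment
generating functions, passes through a deconvolution operator and three sample
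path arguments. We prove the same theorem with one sample path inequality and
one expectation. The setting is the original one: time is discrete, the system
is initially empty, and it is a dynamic server whose service process is
nonnegative and independent of the arrivals. The idea is to estimate the
difference between the arrivals up to one time and the departures up to
another. The three bounds correspond to the three possible orders of these
times. As an illustration, we apply the argument to a cascade of i.i.d.\
Rayleigh channels.
\end{abstract}

\section{Introduction}

A fading channel serves traffic at a rate that changes randomly from one time
slot to the next. To dimension a network of such channels, one must translate
the statistics of traffic and service into bounds on the data that is buffered,
the time that it waits, and the bursts in which it leaves. In the stochastic
network calculus, the starting point for this translation is the inequality
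\begin{equation}\label{eq:server}
D(0,\tau)\ \ge\ \min_{0\le u\le \tau}\bigl\{A(0,u)+S(u,\tau)\bigr\}\,,
\end{equation}
which relates the cumulative arrivals $A$, the departures $D$, and the service
$S$ of a link or of an entire path.

Al-Zubaidy, Liebeherr, and Burchard \cite{ALB} observed that the exponential of
the service of a fading channel is a simple function of its signal-to-noise
ratio (SNR), and developed a $(\min,\times)$ calculus for the exponentiated
processes. Their main result \cite[Theorem~1]{ALB} gives probabilistic bounds
on output burstiness, backlog, and delay. Its proof compares each of the three
metrics with a deconvolution of arrivals and service, estimates the Mellin
transform of the deconvolution, and applies a moment bound. For the delay, the
estimate has to be repeated with a modified deconvolution.

The contribution of this paper is a simpler proof of that theorem. Instead of
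treating the metrics one at a time, we estimate the single quantity
\begin{equation}\label{eq:lag}
L(\tau,t)=A(0,t)-D(0,\tau)\,,
\end{equation}
which we call the {\it lag}, without prescribing the order of $\tau$ and $t$.
For $\tau<t$, the lag dominates the output in $[\tau,t)$. For $\tau=t$, it is
the backlog. For $\tau>t$, it is positive whenever the delay at time $t$
exceeds $\tau-t$. One use of Eq.~\eqref{eq:server} bounds the tail of the lag
in all three cases, and the theorem can be read off from this bound.

We obtain exactly the bounds of \cite{ALB}, under the assumptions used there:
discrete time, an initially empty system, and nonnegative service that is
independent of the arrivals. The proof calls on no result of the network
calculus. The earlier proofs are elementary as well, and we claim neither a new
bound nor a new probabilistic technique. The gain is that the deconvolution and
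the lemmas about it disappear, and that one argument replaces three.

Sec.~\ref{sec:related} reviews the existing proofs, and Sec.~\ref{sec:model}
fixes the model. The complete proof is in Sec.~\ref{sec:bounds}.
Sec.~\ref{sec:rayleigh} applies the same argument to a cascade of channels, and
Sec.~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}

Servers of the form of Eq.~\eqref{eq:server} were introduced by Chang and Cruz
\cite{ChangCruz}. Bounding a queue by a sum of moment generating functions
(MGFs), with one term for each possible start of a busy period, is the method of
Chang \cite{Chang94,ChangBook}. It is also the method of this paper.

The closest earlier work, and the simplest proof of all three bounds that we
know of, is due to Fidler \cite[Lemma~2 and Theorem~2]{Fidler}. Since the Mellin
transform of $e^X$ is a shifted MGF of $X$, his result is the theorem of
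\cite{ALB} in different notation, and the correspondence is pointed out in
\cite{ALB}. Fidler shows in three separate derivations that backlog, delay, and
output are controlled by the $(\min,+)$ deconvolution, whose range is adapted
for the delay. He then bounds the tail of the deconvolution with the
inequalities of Boole and Chernoff. We take two steps from his proof: selecting
a minimizer in Eq.~\eqref{eq:server}, and discarding times after $t$ because
service is nonnegative. The difference in Eq.~\eqref{eq:lag} itself occurs as an
intermediate expression in \cite{Fidler} and, as a quotient, in
\cite[Lemma~4]{ALB}. What we change is to make it the object of the estimate.

Later accounts keep the division by metric. Beck \cite[Ch.~3]{Beck} devotes a
section to each bound. Bouillard, Nikolaus, and Schmitt \cite{BNS} quote the
three sample path bounds and organize the resulting sums with generating
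functions, and Bouillard \cite[Sec.~2.2]{Bouillard} derives the backlog bound in
a few lines from a quoted sample path bound. Champati, Al-Zubaidy, and Gross
\cite[Theorem~3]{CAG} argue directly from the server inequality, as we do, to
bound the delay of a given arrival sequence at an i.i.d.\ channel with an
initial backlog. For Markov-modulated traffic, martingale methods give sharper
bounds \cite{CPS}, but they rely on structure that the theorem considered here
does not assume.

\section{Network Model}\label{sec:model}

\subsection{Traffic and Service in the Bit Domain}

All times are nonnegative integers, and the system is empty at time $0$. Let
$a_i\ge0$ and $d_i\ge0$ be the random amounts of data that arrive and depart in
slot $i$. For $\tau\le t$, put
\[
A(\tau,t)=\sum_{i=\tau}^{t-1}a_i\,,\qquad
D(\tau,t)=\sum_{i=\tau}^{t-1}d_i\,.
\]
The system is causal, that is, $D(0,t)\le A(0,t)$. Its backlog and delay are
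\[
B(t)=A(0,t)-D(0,t)\,,\qquad
W(t)=\inf\{w\ge0:\ A(0,t)\le D(0,t+w)\}\,.
\]
The system is a {\it dynamic server} with service process $S(u,\tau)\ge 0$,
$u\le\tau$, if Eq.~\eqref{eq:server} holds for all $\tau$ on every sample path.
We do not require $S$ to be additive or monotone, and we do not assume
stationarity.

\subsection{Mellin Transforms in the SNR Domain}

The SNR processes of \cite{ALB} are $\cA=e^A$ and $\cS=e^S$, and the Mellin
transform of a positive process $\mathcal X$ is
$\cM_{\mathcal X}(s,\tau,t)=E[\mathcal X(\tau,t)^{s-1}]$. The performance bounds
are expressed through the function
\begin{equation}\label{eq:kernel}
\begin{aligned}
\Msum(s,\tau,t)
&=\sum_{u=0}^{\min(\tau,t)}\cM_{\cA}(1+s,u,t)\cdot\cM_{\cS}(1-s,u,\tau)\\
&=\sum_{u=0}^{\min(\tau,t)}E\bigl[e^{sA(u,t)}\bigr]\cdot
  E\bigl[e^{-sS(u,\tau)}\bigr]\,,
\end{aligned}
\end{equation}
which is defined for $s>0$ and takes values in $(0,\infty]$.

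\section{Performance Bounds}\label{sec:bounds}

\subsection{A Bound on the Lag}

The following lemma contains the only use of the server inequality in the proof
of the theorem.

\begin{lemma}\label{lem:lag}
Consider a dynamic server whose service process $S\ge0$ is independent of the
arrivals $A$. Let $s>0$ and $x\in\mathbb R$. If $\tau\le t$ or $x\ge0$, then
\[
\Pr\bigl(L(\tau,t)>x\bigr)\le e^{-sx}\,\Msum(s,\tau,t)\,.
\]
\end{lemma}

\begin{IEEEproof}
On a sample path with $L(\tau,t)>x$, a minimizer $u\le\tau$ in
Eq.~\eqref{eq:server} satisfies
\[
x<A(0,t)-A(0,u)-S(u,\tau)\,.
\]
Here $u\le t$, for otherwise $\tau>t$, so that $x\ge0$, while the right side is
at most $0$. The right side therefore equals $A(u,t)-S(u,\tau)$. It follows
that, on every sample path,
\begin{equation}\label{eq:path}
e^{sx}\,\mathbf 1_{\{L(\tau,t)>x\}}\ \le\
\sum_{u=0}^{\min(\tau,t)}e^{sA(u,t)}\,e^{-sS(u,\tau)}\,.
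\end{equation}
Take expectations, and use independence to factor each term.
\end{IEEEproof}

\subsection{Output Burstiness, Backlog, and Delay}

We can now prove the main theorem of \cite{ALB}.

\begin{theorem}\label{thm:main}
Consider a dynamic server as in Sec.~\ref{sec:model}, whose service process
$S\ge0$ is independent of the arrivals $A$. For every $\eps>0$ and $t\ge0$, the
following bounds hold.
\begin{itemize}
\item {\sc Output Burstiness:} For $\tau\le t$,
$\Pr\bigl(D(\tau,t)>d^\eps(\tau,t)\bigr)\le\eps$, where
\[
d^\eps(\tau,t)=\inf_{s>0}\Bigl\{\frac1s\bigl(\log\Msum(s,\tau,t)
-\log\eps\bigr)\Bigr\}\,.
\]
\item {\sc Backlog:} $\Pr\bigl(B(t)>b^\eps\bigr)\le\eps$, where
$b^\eps=d^\eps(t,t)$.
\item {\sc Delay:} $\Pr\bigl(W(t)>w\bigr)\le\eps$ for every integer $w\ge0$ with
\[
\inf_{s>0}\Msum(s,t+w,t)\le\eps\,,
\]
and in particular for the smallest such number $w^\eps$.
\end{itemize}
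\end{theorem}

\begin{IEEEproof}
Let $\tau\le t$. We may assume that $d^\eps(\tau,t)<\infty$. For each
$x>d^\eps(\tau,t)$ there is an $s>0$ with $e^{-sx}\Msum(s,\tau,t)<\eps$, so
$\Pr(L(\tau,t)>x)\le\eps$ by Lemma~\ref{lem:lag}. Letting $x$ decrease to
$d^\eps(\tau,t)$ gives $\Pr(L(\tau,t)>d^\eps(\tau,t))\le\eps$. This proves the
first two claims, because $D(\tau,t)\le L(\tau,t)$ by causality, and
$B(t)=L(t,t)$.

Since $W(t)>w$ implies $L(t+w,t)>0$, the third claim is Lemma~\ref{lem:lag} with
$x=0$.
\end{IEEEproof}

This completes the proof. Table~\ref{tab:compare} sets it beside the two earlier
ones. The inequalities of Boole and Chernoff are both contained in
Eq.~\eqref{eq:path}, which says only that a sum of nonnegative terms is at least
as large as one of them. The upper limit $\min(\tau,t)$, which required separate
treatment of the delay in \cite{ALB,Fidler}, is simply the range in which the
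minimizer can lie.

\begin{table}[ht]
\centering
\caption{Steps in the proofs of Theorem~\ref{thm:main}.}
\label{tab:compare}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{3.6cm}|p{4.2cm}|p{3.9cm}|p{2.4cm}}
 & Al-Zubaidy et al.\ \cite{ALB} & Fidler \cite{Fidler} & This paper\\ \hline
Derivations from Eq.~\eqref{eq:server} & three & three & one\\
Deconvolution & with two ranges & with two ranges & none\\
Probabilistic step & transform estimate and moment bound, redone for delay
 & Boole and Chernoff bounds for the deconvolution & one expectation
\end{tabular}
\end{table}

\subsection{Remarks on the Assumptions}

Theorem~\ref{thm:main} spells out two assumptions that \cite{ALB} makes outside
the statement of its theorem. Neither can simply be omitted, so stating them
does not weaken the result.

{\it Independence} enters \cite{ALB} through Lemma~5 of that paper. To see that
it is needed, consider one slot in which $(A(0,1),S(0,1))$ equals $(1,0)$ or
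$(0,1)$ with probability $1/2$ each, with $S(0,0)=S(1,1)=0$ and $D(0,1)=0$. For
$e^s=20$ and $\eps=1/3$, we have $\Msum(s,1,1)=521/80<\eps e^s$. Hence
$b^\eps<1$, although $B(1)=1$ with probability $1/2$. For dependent processes,
Eq.~\eqref{eq:path} still proves the theorem if the terms of $\Msum$ are
replaced by $E[e^{s(A(u,t)-S(u,\tau))}]$.

{\it Nonnegativity} of $S$ follows from the definition of an SNR process in
\cite[Sec.~IV]{ALB}. We used it only when $\tau>t$, so the output and backlog
bounds hold for service of either sign. The delay bound does not. Take $a_0=1$,
no other arrivals, no departures, and $S=0$ except for $S(0,3)=2$, $S(1,3)=1$,
and $S(2,3)=-1$. Then Eq.~\eqref{eq:server} holds and $\Msum(s,3,1)=2e^{-s}$,
but $W(1)=\infty$.

The delay bound does extend to signed service that is additive, such as the
service of a channel minus its cross traffic, which is used in
\cite[Sec.~VI]{ALB}. Indeed, let $u$ be a minimizer in Eq.~\eqref{eq:server}. By
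additivity, $A(0,v)+S(v,u)\ge A(0,u)$ for all $v\le u$, and so
$D(0,\tau)\ge D(0,u)\ge A(0,u)$. Thus $\max\{S,0\}$ also satisfies
Eq.~\eqref{eq:server} (compare \cite[Proposition~1]{Fidler}), and passing to it
cannot increase $\Msum$.

\section{Application to a Cascade of Rayleigh Channels}\label{sec:rayleigh}

The argument of Lemma~\ref{lem:lag} also gives the known end-to-end bounds,
without first constructing a service process for the network. Consider $N$
dynamic servers in tandem, where node $n$ has arrivals $D_{n-1}$ and departures
$D_n$, with $D_0=A$ and $D_N=D$. Node $n$ offers the service
\[
S_n(\tau,t)=\sum_{i=\tau}^{t-1}\log(1+\gamma_{n,i})\,,
\]
where the SNR values $\gamma_{n,i}$ are i.i.d.\ copies of a random variable
$\gamma\ge0$, independent of $A$. We call $s>0$ {\it admissible} if the arrivals
satisfy Chang's condition \cite{ChangBook}
\[
E\bigl[e^{sA(u,t)}\bigr]\le e^{s(\sigma(s)+\rho(s)(t-u))}\,,\qquad 0\le u\le t\,,
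\]
with finite $\sigma(s)$ and $\rho(s)$, and if
$V(s)=e^{s\rho(s)}E[(1+\gamma)^{-s}]<1$.

\begin{corollary}\label{cor:cascade}
For the cascade above, let $s$ be admissible, and set $w=\max\{\tau-t,0\}$. If
$\tau\le t$ or $x\ge0$, then
\[
\Pr\bigl(L(\tau,t)>x\bigr)\le
\frac{e^{s(\sigma(s)+\rho(s)(t-\tau)-x)}}{(1-V(s))^N}\cdot
\min\Bigl\{1,\binom{N-1+w}{w}V(s)^w\Bigr\}\,.
\]
\end{corollary}

\begin{IEEEproof}
Starting from $u_N=\tau$, select minimizers in Eq.~\eqref{eq:server} from the
last node back to the first. This gives a chain $0\le u_0\le\dots\le u_N$ with
\[
D(0,\tau)\ge A(0,u_0)+\sum_{n=1}^N S_n(u_{n-1},u_n)\,.
\]
As in Lemma~\ref{lem:lag}, $L(\tau,t)>x$ forces $u_0\le t$. Summing over all
chains with $u_0\le t$ and $u_N=\tau$, and taking expectations, we get
\begin{align*}
e^{sx}\Pr\bigl(L(\tau,t)>x\bigr)
&\le\sum E\bigl[e^{sA(u_0,t)}\bigr]
   \bigl(E[(1+\gamma)^{-s}]\bigr)^{\tau-u_0}\\
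&\le e^{s(\sigma(s)+\rho(s)(t-\tau))}\sum V(s)^{\tau-u_0}\,.
\end{align*}
A chain is determined by its vector of gaps $k\in\mathbb N_0^N$, whose entries
add up to $|k|=\tau-u_0\ge w$. The sum of $V(s)^{|k|}$ over all of
$\mathbb N_0^N$ is $(1-V(s))^{-N}$, which gives the first term of the minimum.
For the second, write each $k$ with $|k|\ge w$ as $j+l$, where
$j,l\in\mathbb N_0^N$ and $|j|=w$. There are $\binom{N-1+w}{w}$ choices of $j$,
and for each of them the sum over $l$ is at most $V(s)^w(1-V(s))^{-N}$.
\end{IEEEproof}

For Rayleigh fading, $\gamma$ is exponential with mean $\bar\gamma$. The
substitution $y=(1+\gamma)/\bar\gamma$ gives
\[
V(s)=e^{s\rho(s)}\,e^{1/\bar\gamma}\,\bar\gamma^{-s}
\int_{1/\bar\gamma}^\infty y^{-s}e^{-y}\,dy
=e^{s\rho(s)}\,e^{1/\bar\gamma}\,\bar\gamma^{-s}\,
\Gamma(1-s,\bar\gamma^{-1})\,.
\]
Using Corollary~\ref{cor:cascade} in place of Lemma~\ref{lem:lag} in the proof
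of Theorem~\ref{thm:main}, we recover the output bound of \cite[Sec.~V]{ALB},
\[
d^\eps_{\rm net}(\tau,t)=\inf_{s\ \rm admissible}\Bigl\{\sigma(s)+\rho(s)(t-\tau)
-\frac1s\bigl(N\log(1-V(s))+\log\eps\bigr)\Bigr\}\,,
\]
and the backlog bound $d^\eps_{\rm net}(t,t)$. With $x=0$ and $\tau=t+w$, the
corollary bounds $\Pr(W(t)>w)$. Since $\binom{N-1+w}{w}\le(w+1)^{N-1}$, this
implies the delay bound in the form quoted in \cite[Theorem~2]{CAG}, in the case
without cross traffic. We do not claim the smaller factor $w^{N-1}$ printed in
\cite[Sec.~V]{ALB}, whose derivation uses a binomial inequality that fails for
$N=2$ and $u=w$. That step is not part of Theorem~\ref{thm:main}.

\section{Conclusion}\label{sec:conclusion}

For a discrete-time dynamic server with nonnegative service that is independent
of the arrivals, the output, backlog, and delay bounds of \cite{ALB} are
instances of one tail bound on $A(0,t)-D(0,\tau)$. That bound is the expectation
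of one sample path inequality. The SNR domain remains a convenient place to
compute the transforms of a fading channel, but the bounds can be proved without
its algebra.

\end{document}
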